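# Separating Covariate Effects from Complier Composition with a Binary Instrument and Binary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local average treatment effects can differ across covariate values because the covariates modify the effect or because they change who complies. We study how much of this ambiguity a binary instrument resolves when all $p$ covariates are binary and each may interact with the unobserved resistance to treatment. The marginal treatment effect (MTE) is linear in known functions of the covariates, with coefficients that are unknown $s$-smooth functions of the resistance. Our results concern compact ranges of the resistance, large $p$, and first-stage coefficients outside a set of vanishing Gaussian probability. Suppose that all cells have positive probability, the MTE is linear in the covariates, and the two instrument arms follow linear probit or logit models with diffuse, nonproportional slopes. Then the $p+1$ coefficient curves are identified up to a single scalar and a worst-case $L_2$ error of $2^{-sp+o(p)}$. The exponent is sharp, and without a bound on the outcome the scalar is not identified. The scalar disappears if one covariate is known to enter separably, or if the first stage has dense interactions of higher order than the MTE. For independent covariates, bounded outcomes and a known assignment probability, we attain the minimax rate of a continuous instrument at sample sizes ranging from polynomial to exponential in $p$.

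## 1 Introduction

A binary instrument identifies the average effect among compliers at each covariate value (Imbens and Angrist, 1994). Huber and Lee (2026) stress that these effects are hard to compare, since the compliers change with the covariates. They propose to condition on the treatment propensity scores under both instrument values, which fixes the range of the unobservable that defines compliance.

Two obstacles remain. First, fixing the scores changes the composition of the other covariates. To recover the marginal treatment effect (MTE), Huber and Lee therefore assume that these other covariates do not modify it. Second, they require the scores to have a joint density, which is impossible when all covariates are discrete.

This paper dispenses with both requirements, in a model with many covariates and an MTE of the form $\phi(x)^\top\beta(v)$. Here $\phi$ is a known vector of $d$ regressors, $v$ is the resistance to treatment, and $\beta$ is unknown and $s$-smooth. Our statements hold for typical first-stage coefficients, in a sense made precise in Section 3.

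For example, take a training experiment with noncompliance and a baseline survey of $p$ yes-or-no questions. Each answer may change both the level of the return to training and its relation to the resistance. Participation follows a separate probit in each arm, the specification that Huber and Lee use for Job Corps. There are then $p+1$ unknown curves, no excluded covariate, and no continuous variation in the instrument or the covariates.

We obtain three results.

1. **Identification.** With a linear first stage, the ambiguity between effect modification and complier composition is essentially one-dimensional. The identified set lies within an exponentially small distance of an explicit line. With a first stage that is sufficiently richer than the MTE, it lies within such a distance of a point. Under full support the worst-case distance is $2^{-sp+o(p)}$. The exponent could not be improved even if every covariate were known to be excluded from the MTE.

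2. **Equivalence with continuous designs.** The least squares design matrix for $\beta$ agrees, up to a factor $1+o(1)$, with that of a continuous benchmark. This holds uniformly over bases whose resolution is almost as fine as the largest cell probability.

3. **Estimation.** Over a wide range of sample sizes $n$, the minimax rate is $(d/n)^{s/(2s+3)}$, modulo the line in the linear case. No continuous instrument gives a faster rate.

The MTE is usually identified by a continuous instrument (Heckman and Vytlacil, 2005). Covariates can supply further variation under additive separability, which requires their coefficients not to depend on $v$ (Carneiro et al., 2011). With a discrete instrument, Brinch et al. (2017) use separability to identify polynomial MTEs whose degree grows with the number of cells. Mogstad et al. (2018) compute bounds for general linear specifications, whereas we determine the size and shape of the identified set. First-stage nonlinearity and heterogeneity are familiar sources of identification in separable models (Escanciano et al., 2016; Caetano and Escanciano, 2021; Pan et al., 2024). We impose neither separability nor a parametric form in $v$.

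Our proofs relate to two literatures in probability. At coarse scales, projections of high-dimensional vectors behave like Gaussian ones (Diaconis and Freedman, 1984; Hall and Li, 1993). At exponentially fine scales, moment methods describe the values of a random function on the cube near a given level (Bovier and Kurkova, 2006; Borgs et al., 2009). We need an operator bound that covers all levels of two scores at once. To obtain it we combine subspace counting with anticoncentration, a device from the study of singular random matrices (see Kahn et al., 1995). Perturbing arbitrary coefficients at random follows Spielman and Teng (2004).

Section 2 introduces the setting and Section 3 states the identification results. Section 4 relates discrete to continuous designs, Section 5 treats estimation, and Section 6 concludes. Proofs are in the appendices.

## 2 IV setting and notation

We observe an outcome $Y$, a binary treatment $D$, a binary instrument $Z$ and covariates $X\in\{0,1\}^p$. Let $\mathcal X$ be the support of $X$ and $\mu=\max_x\Pr(X=x)$, so that $\mu\ge2^{-p}$. Write the propensity scores as
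$$\pi_z(x)=\Pr(D=1\mid Z=z,X=x)=F(t_z(x)),$$
where $F$ is the standard normal or logistic distribution function, and put $t=(t_0,t_1)$.

**Assumption 1 (IV model).** $Y=Y(D)$ and $D=1\{V\le\pi_Z(X)\}$, where the potential outcomes are integrable and $V$ is uniform on $[0,1]$ and independent of $X$. Given $X$, the instrument is nondegenerate and independent of $(Y(0),Y(1),V)$.

The MTE is $\Delta(x,v)=E[Y(1)-Y(0)\mid X=x,V=v]$. The data identify the intention-to-treat effect
$$g(x)=E[Y\mid Z=1,X=x]-E[Y\mid Z=0,X=x]=\int_{\pi_0(x)}^{\pi_1(x)}\Delta(x,v)\,dv.\tag{2.1}$$

We consider a sequence of models with $p\to\infty$ and a fixed constant $C_0$.

**Assumption 2 (Covariates and effects).** $\mu\le e^{-p/C_0}$ and $\Delta(x,v)=\phi(x)^\top\beta(v)$. The known map $\phi:\mathcal X\to\mathbb R^d$ has first coordinate one and satisfies $E[\phi\phi^\top]=I_d$, $|\phi|^2\le C_0d$ and $d\le p^{C_0}$.

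Fix $s>0$ and compact intervals $\mathcal K\subset\operatorname{int}\mathcal I$, $\mathcal I\subset(0,1)$. All intervals have positive length. Let $\|\beta\|_{s,\mathcal I}$ be the Hölder norm of order $s$ on $\mathcal I$, computed with the Euclidean norm on $\mathbb R^d$. Define
$$\|\Delta\|_{\mathcal K}^2=E\int_{\mathcal K}\Delta(X,v)^2dv,\qquad \|g\|_+^2=E\big[g(X)^2\,1\{\pi_0\le\pi_1,\ \pi_0,\pi_1\in\mathcal I\}\big].$$
Distances between MTEs refer to $\|\cdot\|_{\mathcal K}$. The instrument may discourage treatment in some cells, but our identification argument does not use those cells.

Matrix norms are operator norms. The constants $c,C>0$ may depend on fixed quantities but not on $p$ or $n$.

## 3 Identification

Some first stages are uninformative for arithmetic reasons. If all slopes equal $\pm p^{-1/2}$, each score takes only $O(p)$ values. To exclude such coincidences we let the coefficients depend on independent standard Gaussian vectors $\gamma_0,\gamma_1$.

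A statement holds for *typical first stages* if its probability over $\gamma=(\gamma_0,\gamma_1)$ tends to one. The symbols $\mathbb E_\gamma$ and $o_P$ refer to this draw, and all other expectations hold it fixed. Our bounds are uniform in $\beta$, so the MTE may depend on the realized first stage.

**Assumption 3 (Linear first stage).** The covariates are independent, with $\Pr(X_j=1)\in[1/C_0,1-1/C_0]$ and standardized versions $\xi_j$, and $\phi=(1,\xi^\top)^\top$. Moreover,
$$t_z=\theta_z^\top\phi,\qquad \theta_z=\bar\theta_z+\sigma\gamma_z,\qquad (\log p)/p\le\sigma\le C_0/\sqrt p.$$
The nonrandom vectors $\bar\theta_z$ have intercepts bounded by $C_0$ and slopes bounded by $C_0/\sqrt p$. Their $p\times2$ slope matrix satisfies $\bar\Theta^\top\bar\Theta+p\sigma^2I_2\succeq I_2/C_0$.

Thus no covariate dominates an index, and the two indices are not collinear. The perturbation can be of smaller order than the slopes.

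**Assumption 4 (Rich first stage).** $t_z=\psi_z+\gamma_z^\top h$ for nonrandom functions $\psi=(\psi_0,\psi_1)$ and $h:\mathcal X\to\mathbb R^N$ such that:

- (i) $1/C_0\le|h|\le C_0$, and $\Pr(|h(X)-h(X')|\le1/C_0)\le e^{-p/C_0}$ for an independent copy $X'$;
- (ii) $x=Gh(x)$ for a matrix $G$ with $\|G\|\le p^{C_0}$;
- (iii) $E[\phi\phi^\top1\{|\psi|\le C_0\}]\succeq I_d/C_0$;
- (iv) $\kappa d\log^4p\to0$, where $\kappa=\|E[hh^\top]\|$.

Assumption 4 is an alternative to Assumption 3 and allows dependent covariates. Part (ii) says that the first stage contains the main effects. Part (iv) is an order condition: the effective number $1/\kappa$ of first-stage regressors must exceed the number of curves by more than a factor $\log^4p$.

**Example 1 (Interactions).** Take covariates as in Assumption 3, fix $q$, and put $\xi_S=\prod_{j\in S}\xi_j$. Let $\phi=(\xi_S)_{|S|\le q}$, so that the MTE is any sum of functions of $v$ and at most $q$ covariates. Let $h=\sigma N^{-1/2}(\xi_S)_{|S|\le q+1}$ with fixed $\sigma>0$, and let $E|\psi|^2$ be bounded.

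Then Assumption 4 holds with a larger $C_0$. Part (ii) is immediate, and $\kappa d=O(1/p)$. For (i), each $|\xi_S|$ is bounded above and below. With probability $1-e^{-cp}$, the vectors $X$ and $X'$ agree in at least $cp$ places and differ in at least $cp$ places. A positive fraction of the sets $S$ then contain exactly one disagreement. Part (iii) follows from Cauchy–Schwarz and the hypercontractive bound $Ef^4\le C(Ef^2)^2$ for polynomials of degree $q$.

The following function describes what a linear first stage cannot identify:
$$\Delta^\circ(x,v)=\frac{2u-t_0(x)-t_1(x)}{F'(u)},\qquad u=F^{-1}(v).\tag{3.1}$$
It integrates to zero over the compliers of every cell. Put $\mathcal N=\{\alpha\Delta^\circ:\alpha\in\mathbb R\}$ under Assumption 3 and $\mathcal N=\{0\}$ under Assumption 4.

**Theorem 1 (Identification and stability).** *Let Assumptions 1 and 2 and either Assumption 3 or 4 hold, and fix $\eta>0$. For typical first stages, every $L>0$ and every $\beta$ with $\|\beta\|_{s,\mathcal I}\le L$,*
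$$\operatorname{dist}(\Delta,\mathcal N)\le C\Big(L^{1/(s+1)}\|g\|_+^{s/(s+1)}+L\mu^{s-\eta}\Big).$$

Call two MTEs *observationally equivalent* if they arise from models that satisfy Assumption 1, have the given first stage, and generate the same distribution of the data. Since (2.1) is linear, Theorem 1 applies to their difference with $g=0$. The next result shows that neither remaining source of ambiguity can be removed.

**Proposition 1 (Limits of identification).** *Consider any first stage.*

*(i) If the two scores take $m$ distinct values in total, there is an MTE that depends only on $v$, satisfies $\|\beta\|_{s,[0,1]}\le L$ and $\|\Delta\|_{\mathcal K}\ge cLm^{-s}$, and is observationally equivalent to zero.*

*(ii) If $t_0+t_1$ lies in the span of $\phi$, then for every $\alpha$ there is an MTE $\phi^\top\beta$ that equals $\alpha\Delta^\circ$ on $\mathcal I$ and is observationally equivalent to zero.*

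Part (ii) applies under Assumption 3. It also shows that the order $q+1$ in Example 1 is minimal, since it applies whenever both indices have degree at most $q$. The outcomes in its proof have a range that grows with $p$. A known bound on $Y$ would restrict $\alpha$, and we do not exploit this.

For fixed $L$, let $W$ be the supremum of $\operatorname{dist}(\Delta-\Delta',\mathcal N)$ over observationally equivalent pairs whose coefficients have $\|\cdot\|_{s,\mathcal I}$-norm at most $L$.

**Corollary 1 (Sharp width).** *Suppose that the conditions of Theorem 1 hold for the uniform distribution on $\mathcal X$, and compute norms under that distribution. The actual distribution of $X$ may be any distribution with support $\mathcal X$. Then*
$$W=|\mathcal X|^{-s+o_P(1)}.$$
*Under Assumption 3, this also holds with $\mathcal N$ replaced by $\{0\}$ if the coefficient of one prespecified covariate is known not to depend on $v$.*

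In the linear model with one covariate of interest, the homogeneity assumption of Huber and Lee sets $p-1$ curves to zero. Additive separability makes $p$ curves constant. By Corollary 1, making one curve constant already gives the best possible exponent. The data then determine how each covariate changes the effect when all other covariates and the resistance are held fixed. Because $|\phi|^2\le C_0d$, the same exponent applies in every individual cell.

## 4 Relation to continuous designs

Theorem 1 follows from a comparison with a continuous benchmark $(\phi^*,t^*)$.

- Under Assumption 3, replace $\xi$ by a standard Gaussian vector and keep the realized coefficients.
- Under Assumption 4, put $\phi^*=\phi(X)$ and $t_z^*=\psi_z(X)+|h(X)|\varepsilon_z$, where $\varepsilon_0,\varepsilon_1$ are standard normal and independent of each other and of $X$. The scores are then shifted by continuous variables that are excluded from the effect.

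Fix compact intervals $I_0,I_1\subset\mathbb R$. For $B=(B_0,B_1)$ with $B_z:I_z\to\mathbb R^d$, define
$$Q(B)=E\Big[1\{t\in I_0\times I_1\}\,\big\{\phi^\top\big(B_1(t_1)-B_0(t_0)\big)\big\}^2\Big],$$
and define $Q^*(B)$ in the same way for the benchmark. If $B_0(u)=B_1(u)=\int^{F(u)}\beta(v)\,dv$, the term that is squared is $g(X)$.

**Theorem 2 (Equivalence of designs).** *Let Assumption 2 and either Assumption 3 or 4 hold. Fix $\epsilon,\eta\in(0,1)$ and a degree $\ell$. For typical first stages,*
$$(1-\epsilon)Q^*(B)\le Q(B)\le(1+\epsilon)Q^*(B)$$
*simultaneously for all $J\le\mu^{-1+\eta}$ and all $B$ such that $B_z$ is a polynomial of degree at most $\ell$ on each of $J$ equal subintervals of $I_z$.*

For uniformly distributed covariates, the number of subintervals can be almost as large as the number of cells, although the first stage may have only $2(p+1)$ coefficients.

The benchmark is easy to analyze. Under Assumption 4, parts (i) and (iii) give
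$$Q^*(B)\asymp\int_{I_0\times I_1}|B_1(b)-B_0(a)|^2\,da\,db.\tag{4.1}$$

Under Assumption 3, the realized slope matrix satisfies $\Theta^\top\Theta=\bar\Theta^\top\bar\Theta+p\sigma^2I_2+o_P(1)$. For typical first stages, $t$ therefore has bounded mean and a covariance matrix bounded above and below. Let $\xi_\perp$ collect the coordinates of $\xi$ in an orthonormal basis of the complement of the two slope vectors. Write
$$\phi^\top B=B^c+B^0t_0+B^1t_1+\xi_\perp^\top B^\perp,\qquad B^\parallel=(B^c,B^0,B^1)^\top.$$
This change of coordinates and its inverse are bounded. In the benchmark, $\xi_\perp$ is standard normal and independent of $t^*$, so
$$Q^*(B)\asymp\int_{I_0\times I_1}\Big\{r(a,b)^2+|B_1^\perp(b)-B_0^\perp(a)|^2\Big\}\,da\,db,\tag{4.2}$$
where $r(a,b)=(1,a,b)\{B_1^\parallel(b)-B_0^\parallel(a)\}$.

Equation (4.2) explains the single scalar. Conditioning on both scores leaves $\xi_\perp$ free to vary, which reveals the increments of $B^\perp$. When $B_0=B_1=B$, the mixed derivative of $r$ is $(B^0)'(b)-(B^1)'(a)$. It vanishes only if both derivatives equal one common constant. That constant corresponds to the multiple of $\Delta^\circ$.

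## 5 Estimation and convergence rates

Consider $n\ge d$ independent observations.

**Assumption 5 (Outcomes and assignment).** $|Y(0)|,|Y(1)|\le1$, and $\|\beta\|_{s,[0,1]}\le L$ for a fixed known $L$. The probability $e(x)=\Pr(Z=1\mid X=x)$ is known and lies in $[1/C_0,1-1/C_0]$.

Let $\mathcal M$ consist of the primitives $M(v)=\int_0^v\beta$ with $\|\beta\|_{s,[0,1]}\le L$ and $|\phi^\top\beta|\le2$. Put $\epsilon_n=(d/n)^{(s+1)/(2s+3)}$, and let $\mathcal M_n\subset\mathcal M$ be a smallest $\epsilon_n$-net for the norm $\sup_v|M(v)|$. Choose a compact interval $\mathcal I_1\subset(0,1)$ with $\mathcal I$ in its interior.

**Step 1 (Scores).** From half of the sample, compute estimates $\hat\pi_z\in[0,1]$. Let $r_n^2$ bound $\sum_zE(\hat\pi_z(X)-\pi_z(X))^2$ for a fresh $X$.

**Step 2 (Least squares).** Among the remaining observations, keep those with both estimated scores in $\mathcal I_1$. Let $\hat M\in\mathcal M_n$ minimize
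$$\sum_i\Big[\frac{Y_i(Z_i-e(X_i))}{e(X_i)(1-e(X_i))}-\phi(X_i)^\top\{M(\hat\pi_1(X_i))-M(\hat\pi_0(X_i))\}\Big]^2,$$
and set $\hat\Delta=\phi^\top\hat M'$.

**Theorem 3 (Minimax rate).** *Let the conditions of Theorem 1 and Assumption 5 hold. For typical first stages, uniformly over these models,*
$$\big\{E\operatorname{dist}(\hat\Delta-\Delta,\mathcal N)^2\big\}^{1/2}\le C\Big\{(d/n)^{s/(2s+3)}+r_n^{s/(s+1)}+\mu^{s-\eta}\Big\}.$$
*If $n\ge d^{2+3/(2s)}$, every estimator has worst-case risk at least $c(d/n)^{s/(2s+3)}$, even if the scores are known. With $\mathcal N=\{0\}$, this lower bound also holds for an instrument with arbitrary support and an arbitrary first stage.*

Suppose the indices lie in a known space of dimension $N\le p^C$, as under Assumption 3. The standard bound for least squares over a VC class then gives $r_n^2\le CN\log n/n$. The two bounds in Theorem 3 therefore match for $p^{C'}\le n\le\mu^{-(2s+3)+\eta}$, with $C'$ large enough. At the lower end of this range, almost all cells are empty in the sample.

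## 6 Conclusion

With many binary covariates and a typical first stage, a binary instrument separates effect modification from complier composition without excluded covariates. Linear indices leave one scalar undetermined, and one separable covariate or a richer first stage removes it. Discreteness costs only an exponentially small error.

The results rely on the specification $\phi(x)^\top\beta(v)$. They are asymptotic in $p$, so they do not certify precision in a given application. The estimator establishes the rate and is not designed for efficient computation.

# Appendices

## A Proofs of the identification results

The proofs use Theorem 2, which is proved independently in Appendix B.

**Proof of Theorem 1.** Put $I=F^{-1}(\mathcal I)$, $K=F^{-1}(\mathcal K)$ and $B(u)=\int_{v_0}^{F(u)}\beta$, where $v_0\in\mathcal I$. Then $\|B\|_{s+1,I}\le CL$. Take $B_0=B_1=B$ on a fixed rectangle in $I^2$.

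Taylor approximation on $J=\lfloor\mu^{-1+\eta'}\rfloor$ subintervals has uniform error at most $CLJ^{-s-1}$. Since $E|\phi|^2=E|\phi^*|^2=d$, Theorem 2 and the triangle inequality give
$$\sqrt{Q^*(B)}\le2\sqrt{Q(B)}+CL\varrho,\qquad \sqrt{Q(B)}\le2\sqrt{Q^*(B)}+CL\varrho,\tag{A.1}$$
where $\varrho=\sqrt d\,J^{-s-1}$. Choose $\eta'$ so small that $\varrho^{s/(s+1)}\le\mu^{s-\eta}$ for large $p$.

Let $I^-,I^+$ be the parts of $I$ to the left and right of $K$, and let $K^-,K^+$ be the left and right halves of $K$. The rectangles $I^-\times K$, $K\times I^+$ and $K^-\times K^+$ lie in $\{a\le b\}$. On each of them, $\sqrt{Q^*(B)}\le C\tau$ with $\tau=\|g\|_++L\varrho$. Write $\approx$ for equality up to $C\tau$ in $L_2(K)$.

Under Assumption 4, apply (4.1) on $I^-\times K$ and average over $a$. This shows that $B\approx$ a constant.

Under Assumption 3, the same argument with (4.2) applies to $B^\perp$. Further,
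$$r(a,b)=\{B^c(b)+bB^1(b)\}+aB^0(b)-\{B^c(a)+aB^0(a)\}-bB^1(a).$$
Integrate over $a\in I^-$ against a fixed function $\chi$ with $\int\chi=0$ and $\int a\chi=1$. This shows that $B^0\approx$ an affine function. Integration over $b\in I^+$ against two functions biorthogonal to $(1,b)$ shows the same for $B^1$ and for $B^c+uB^0$.

Define $B^\circ$ by $\phi^\top B^\circ(u)=u^2-u(t_0+t_1)$. Subtracting a constant vector and a multiple of $B^\circ$ from $B$ leaves $r$ unchanged. We can thereby arrange that
$$B^0\approx0,\qquad B^1\approx c_1u,\qquad B^c\approx c_2u,\qquad B^\perp\approx0.$$
In $L_2(K^-\times K^+)$, the function $r$ is then within $C\tau$ of $(b-a)(c_2+c_1b)$. It also has norm at most $C\tau$ there. Hence $|c_1|+|c_2|\le C\tau$.

Let $\tilde B$ be the residual from projecting the original $B$ in $L_2(K)$ on the constants and, under Assumption 3, on $B^\circ$. We have shown that $\|\tilde B\|_{L_2(K)}\le C\tau$. The projection coefficients are $O(L)$, so $\|\tilde B\|_{s+1,K}\le CL$. Taylor approximation on $j$ subintervals and the inverse inequality for polynomials give
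$$\|\tilde B'\|_{L_2(K)}\le C\big(j\|\tilde B\|_{L_2(K)}+Lj^{-s}\big)\qquad\text{for all }j\ge1.$$
Optimizing over $j$ bounds this by $CL^{1/(s+1)}\tau^{s/(s+1)}$. Finally, $\phi^\top\tilde B'(u)/F'(u)$ differs from $\Delta$ by an element of $\mathcal N$. $\square$

**Proof of Proposition 1.** Any bounded $\Delta$ with $g=0$ is observationally equivalent to zero. To see this, let $\underline\pi=\min(\pi_0,\pi_1)$ and take potential outcomes in $\{-b,b\}$, with $b\ge\sup|\Delta|$ and
$$E[Y(1)\mid X,V]=\Delta\,1\{V>\underline\pi\},\qquad E[Y(0)\mid X,V]=-\Delta\,1\{V\le\underline\pi\}.$$
Then $E[YD\mid X,Z]=E[Y(1-D)\mid X,Z]=0$. As $Y$ takes two values, the data have the same distribution as when both conditional means vanish.

For (i), split $\mathcal K$ into $2m$ equal intervals. At least $m$ of them have no score value in their interior. Place on each of these a rescaled smooth bump with integral zero and height $cLm^{-s}$.

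For (ii), take $\alpha\Delta^\circ$ on a compact subinterval of $(0,1)$ containing $\mathcal I$ and all score values, and zero elsewhere. Then $g=\alpha\int_{t_0}^{t_1}(2u-t_0-t_1)\,du=0$. $\square$

**Proof of Corollary 1.** Equivalent MTEs have the same $g$ in every cell. Theorem 1, applied with the uniform distribution, gives $W\le C|\mathcal X|^{-s+\eta}$ for every $\eta>0$.

The lower bound follows from Proposition 1(i), since $m\le2|\mathcal X|$. Under Assumption 3, note that $\Delta^\circ$ has bounded norm and has distance at least $c$ from the functions of $v$ alone. Every such function $\Delta$ thus satisfies $\operatorname{dist}(\Delta,\mathcal N)\ge c\|\Delta\|_{\mathcal K}$.

For the last claim, the coefficient of $\xi_j$ in $\alpha\Delta^\circ$ is $-\alpha(\theta_{0j}+\theta_{1j})/F'(u)$. It must lie within $C\mu^{s-\eta}$ of a constant in $L_2(\mathcal K)$. The function $1/F'$ is not constant, and $|\theta_{0j}+\theta_{1j}|\ge p^{-2}$ for typical first stages. Hence $|\alpha|\le Cp^2\mu^{s-\eta}$. $\square$

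## B Proofs for Section 4

In both designs $t_z=\psi_z+\gamma_z^\top h$, where $h=\sigma\phi$ under Assumption 3. In both,
$$x=Gh(x),\quad\|G\|\le p^C,\qquad \Pr(|h(X)-h(X')|\le c\omega)\le e^{-cp}.\tag{B.1}$$
Here $\omega=1$ under Assumption 4. Under Assumption 3, $\omega=\sigma\sqrt p$ and the last bound is Hoeffding's inequality. Put $\delta=\mu^{1-\eta/2}$ and $\Lambda=e^{\sqrt p}$. For $\lambda\in\mathbb R^2$, define
$$A(\lambda)=E[\phi\phi^\top e^{i\lambda\cdot t}],\qquad A^*(\lambda)=E[\phi^*\phi^{*\top}e^{i\lambda\cdot t^*}].$$

### B.1 Preliminary lemmas

**Lemma B.1 (Low frequencies).** *For typical first stages, $\|A^*(\lambda)\|\le Ce^{-c|\lambda|^2}$ for all $\lambda$. Moreover, $\int_{[-\Lambda,\Lambda]^2}\|A-A^*\|=o_P(1)$, and $\mathbb E_\gamma\|A(\lambda)\|\le Ce^{-cp}$ for $|\lambda|>\Lambda$.*

**Lemma B.2 (Anticoncentration).** *For every $R>0$ there is $m_0(R)$ such that, for all $m\ge m_0(R)$, nonzero reals $\nu_1,\dots,\nu_m$ and independent copies $X^1,\dots,X^m$ of $X$,*
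$$\Pr\Big(\sum_j\nu_jX^j=0\Big)\le2^p\mu^R.$$

For $w:\mathcal X\to[-1,1]$, let
$$H_w(b)=\int_{|\lambda|>\Lambda}E[we^{i\lambda(t_1-b)}]\,e^{-\delta^2\lambda^2/2}\,d\lambda,$$
and let $T_w$ be the operator on $L_2(\mathbb R)$ with kernel
$$T_w(\lambda,\lambda')=1\{|\lambda|>\Lambda\}\,E[we^{i(\lambda t_1+\lambda't_0)}]\,e^{-\delta^2(\lambda^2+\lambda'^2)/2}.$$

**Lemma B.3 (High frequencies).** *For each fixed compact interval $I$ and every nonrandom $w$,*
$$\mathbb E_\gamma\sup_{b\in I}|H_w(b)|+\mathbb E_\gamma\|T_w\|\le Ce^{-cp},$$
*with constants independent of $w$. The bound on $H_w$ also holds if $w$ depends on $\gamma_0$. The same statements hold with the arms exchanged.*

### B.2 Proof of Theorem 2

Extend $B_z$ by zero and put $\|B\|^2=\sum_z\int|B_z|^2$.

*Step 1: smoothed scores.* Let $Q_\delta$ be $Q$ with $t$ replaced by $t+\delta\zeta$, where $\zeta$ is an independent standard Gaussian pair. Then
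$$Q_\delta(B)=\int_{I_0\times I_1}\{B_1(b)-B_0(a)\}^\top f(a,b)\{B_1(b)-B_0(a)\}\,da\,db,$$
where the matrix function $f$ has Fourier transform $A(\lambda)e^{-\delta^2|\lambda|^2/2}$. The same formula gives $Q^*$ with a function $f^*$ whose transform is $A^*$.

Split $f=f_1+f_2+f_3$ according to the frequency regions
$$[-\Lambda,\Lambda]^2,\qquad\{|\lambda_1|>\Lambda\},\qquad\{|\lambda_0|>\Lambda\ge|\lambda_1|\}.$$
Lemma B.1 gives $\sup\|f_1-f^*\|=o_P(1)$.

For the cross term of the quadratic form, use Plancherel's theorem and Lemma B.3 with $w=\phi_i\phi_j/(C_0d)$. For $f_3$, exchange the arms and restrict the operator to $|\lambda_1|\le\Lambda$. Summing over the $d^2$ entries costs only a polynomial factor. Thus $f_2$ and $f_3$ contribute $o_P(1)\|B\|^2$.

For the term that is quadratic in $B_1$, it suffices to bound $\sup_{b\in I_1}\|\int_{I_0}f_l(a,b)\,da\|$ for $l=2,3$. For $l=2$, the entries of the integral are $C_0d\,H_w(b)/(2\pi)$ with
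$$w(x)=\phi_i(x)\phi_j(x)\Pr(t_0(x)+\delta\zeta_0\in I_0)/(C_0d),$$
so Lemma B.3 applies. For $l=3$, the transform of $1_{I_0}$ is bounded by $2/|\lambda_0|$. By Lemma B.1, the expected supremum is at most
$$C\Lambda e^{-cp}\int_\Lambda^\infty\lambda^{-1}e^{-\delta^2\lambda^2/2}\,d\lambda\le Cp\Lambda e^{-cp}\to0.$$

The term that is quadratic in $B_0$ is treated by the symmetric splitting. Hence $|Q_\delta(B)-Q^*(B)|\le o_P(1)\|B\|^2$, uniformly over square-integrable $B$.

*Step 2: removing the smoothing.* By Lemma B.3 with $w=1$, for typical first stages the density of $t_z+\delta\zeta_z$ is at most $C\Lambda$ within distance one of $I_z$. Consequently, $t_z$ assigns mass at most $C\Lambda l$ to any interval there of length $l\ge\delta$.

Let $B$ be piecewise polynomial, and let $m_{zj}$ be the supremum of $|B_z|$ on subinterval $j$. Equivalence of norms for polynomials gives $\sum_{z,j}m_{zj}^2\le CJ\|B\|^2$, and $|B_z'|\le CJm_{zj}$ on that subinterval.

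Consider the change that smoothing induces in $1\{t\in I_0\times I_1\}\,\phi^\top\{B_1(t_1)-B_0(t_0)\}$. The event $|\zeta|_\infty>p$ contributes at most $CdJe^{-p^2/2}\|B\|^2$ to its mean square. Outside this event:

- If $t_z$ is farther than $p\delta$ from all knots, $B_z(t_z)$ changes by at most $CJp\delta\,m_{zj}$.
- If $t_z$ is within $p\delta$ of a knot, $B_z(t_z)$ changes by at most twice the sum of the adjacent $m_{zj}$.
- The indicator changes only if some $t_z$ is within $p\delta$ of an endpoint of $I_z$.

By the mass bound, the mean squared change is at most $Cd\Lambda pJ\delta\|B\|^2$. This is $o(1)\|B\|^2$ because $J\delta\le\mu^{\eta/2}$. Since $Q_\delta(B)\le C\|B\|^2$, Cauchy–Schwarz gives
$$|Q(B)-Q^*(B)|\le o_P(1)\|B\|^2,\tag{B.2}$$
uniformly over piecewise polynomials of any fixed degree with $J\le\mu^{-1+\eta}$.

*Step 3: relative error.* It remains to replace $B$ by a piecewise polynomial pair with the same values of $Q$ and $Q^*$ and with $\|B\|^2\le CQ^*(B)$.

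Under Assumption 4, subtract the mean of $B_0$ over $I_0$ from both components and use (4.1).

Under Assumption 3, do the same for $B^\perp$. The other coordinates enter $Q$ and $Q^*$ only through $r$. Let $\Pi_a$ and $\Pi_b$ be the commuting orthogonal projections of $L_2(I_0\times I_1)$ onto the functions that are affine in $a$ and in $b$. Since $(1-\Pi_a)(1-\Pi_b)r=0$,
$$r=\Pi_ar+\Pi_b(1-\Pi_a)r=\{U_1(b)+aU_2(b)\}+\{U_3(a)+bU_4(a)\}.$$
The $U_l$ are piecewise polynomials of degree at most $\ell+1$, with $L_2$ norms at most $C\|r\|$. Take $B_1^\parallel=(U_1,U_2,0)^\top$ and $B_0^\parallel=-(U_3,0,U_4)^\top$, and apply (4.2) and (B.2). $\square$

### B.3 Proofs of the preliminary lemmas

**Proof of Lemma B.1.** Expanding the squared Frobenius norm and integrating over $\gamma$ gives
$$\mathbb E_\gamma\|A(\lambda)\|^2\le Cd^2E\exp\big(-|\lambda|^2|h(X)-h(X')|^2/2\big)\le Cd^2\big(e^{-c\omega^2|\lambda|^2}+e^{-cp}\big).$$
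This proves the last claim. It also shows that the integral of $\|A\|$ over $[-\Lambda,\Lambda]^2\cap\{|\lambda|>\Lambda_0\}$ is $o_P(1)$, where $\Lambda_0=C_1\sqrt{\log p}/\omega$ and $C_1$ is large. As $\Lambda_0\to\infty$, it remains to prove the bound on $A^*$ and to treat $|\lambda|\le\Lambda_0$.

*Under Assumption 3.* Put $u=\Theta\lambda$. For typical first stages, $|u|\asymp|\lambda|$ and $|u|_\infty\le C|\lambda|(p^{-1/2}+\sigma\sqrt{\log p})$. The last bound tends to zero uniformly on $|\lambda|\le\Lambda_0$, because $\sigma p\ge\log p$.

Let $k_j(y)=\log Ee^{iy\xi_j}$ near zero. Up to a phase factor from the intercepts, independence gives
$$A(\lambda)=e^{\sum_jk_j(u_j)}\big\{mm^\top-\operatorname{diag}\big(0,k_1''(u_1),\dots,k_p''(u_p)\big)\big\},$$
where $m=(1,-ik_1'(u_1),\dots,-ik_p'(u_p))^\top$. The same formula with $k_j(y)=-y^2/2$ gives $A^*$ and its Gaussian bound.

The function $k_j(y)+y^2/2$ and its first two derivatives are $O(|y|^3)$, $O(y^2)$ and $O(|y|)$. Therefore
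$$\|A(\lambda)-A^*(\lambda)\|\le C|u|_\infty(1+|u|)^4e^{-|u|^2/4}\qquad\text{for }|\lambda|\le\Lambda_0.$$
The integral of this bound is $O(\sqrt{\log p/p})$.

*Under Assumption 4.* Here $A^*=\mathbb E_\gamma A$, and its Gaussian bound follows from $|h|\ge1/C_0$ and $E[\phi\phi^\top]=I_d$.

Let $A_l$ denote the partial derivatives of $A$ in the coordinates of $\gamma$, and let $\gamma'$ be an independent copy of $\gamma$. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) and the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) give, respectively,
$$\mathbb E_\gamma\|A-\mathbb E_\gamma A\|\le\frac\pi2\,\mathbb E_{\gamma,\gamma'}\Big\|\sum_l\gamma_l'A_l\Big\|\le\frac\pi2\sqrt{2\bar v\log(2d)},$$
whenever $\bar v$ bounds both $\|\sum_lA_l^\dagger A_l\|$ and $\|\sum_lA_lA_l^\dagger\|$.

For a unit vector $y\in\mathbb C^d$, the inequality $|E[hf]|^2\le\kappa E|f|^2$ yields
$$\sum_l|A_ly|^2=|\lambda|^2\sum_{j=1}^d\big|E[h\,\phi_j(\phi^\top y)e^{i\lambda\cdot t}]\big|^2\le C_0|\lambda|^2\kappa d.$$
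Each $A_l$ is symmetric, so we may take $\bar v=C_0|\lambda|^2\kappa d$. Integration over $|\lambda|\le\Lambda_0$ gives $O(\sqrt{\kappa d}\log^2p)$, which tends to zero. $\square$

**Proof of Lemma B.2.** We use tensorization, as in the additive energy bounds of de Dios Pont et al. (2023). For $m>R$, define $\rho$ by $1/\rho=1-R/m$. We claim that, for $m$ large in terms of $R$ alone, all nonnegative functions $f_j$ on $\{0,1\}^p$ satisfy
$$\sum_{x^1,\dots,x^m:\ \sum_j\nu_jx^j=0}\ \prod_jf_j(x^j)\le2^p\prod_j\|f_j\|_{\ell_\rho}.\tag{B.3}$$
The lemma follows, because the mass function of $X$ has $\ell_\rho$ norm at most $\mu^{R/m}$.

For $p=1$, normalize each $f_j$ to a mass function with smaller mass $a_j$, and put $a=\sum_ja_j$. Let $\mathrm{Ent}$ be the binary entropy function. Jensen's inequality gives $\log\|f_j\|_{\ell_\rho}\ge-(R/m)\mathrm{Ent}(a_j)$. By concavity,
$$\prod_j\|f_j\|_{\ell_\rho}\ge e^{-R\,\mathrm{Ent}(a/m)}\ge2^{-R}.$$

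By the Kolmogorov–Rogozin inequality (Rogozin, 1961), a sum of independent variables whose largest atoms are $1-a_j$ has no atom above $C_2/\sqrt a$, where $C_2$ is universal. This proves (B.3) if $a\ge C_2^24^R$. Otherwise $e^{-R\,\mathrm{Ent}(a/m)}\ge1/2$ for large $m$, while the left side of (B.3) is at most one.

For general $p$, fix the last coordinate of each $x^j$ and apply the claim for $p-1$. Then apply the case $p=1$ to the functions $y\mapsto\|f_j(\cdot,y)\|_{\ell_\rho}$. $\square$

**Proof of Lemma B.3.** Choose a constant $R$ with $\mu^{\eta R/2}\le2^{-7p}$, and an integer $k$ with $2k\ge m_0(R)$. We show that, for large $p$,
$$\mathbb E_\gamma|H_w(b)|^{2k}\le2^{-5p},\qquad\mathbb E_\gamma\operatorname{tr}(T_wT_w^\dagger)^k\le2^{-5p}.\tag{B.4}$$
The second bound controls $\|T_w\|^{2k}$. Since $|H_w'|\le C\delta^{-2}\le C4^p$, summing the first bound over a grid of mesh $8^{-p}$ controls $\sup_I|H_w|$. So (B.4) implies the lemma.

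Let $\mathbf X$ be the $p\times2k$ matrix whose columns $X^1,\dots,X^{2k}$ are independent copies of $X$. For a subspace $\mathcal E\subset\mathbb R^{2k}$, put
$$\mathcal J(\mathcal E)=\int_{\mathcal E}\exp\big(-p^{-C}|\mathbf X\nu|^2-\delta^2|\nu|^2/2\big)\,d\nu,\qquad\mathcal J(\{0\})=1.$$
Let $\mathcal J^+(\mathcal E)$ be the same integral restricted to $\min_j|\nu_j|>\Lambda$. By (B.1),
$$\Big|\mathbb E_\gamma e^{i\sum_j\nu_jt_z(X^j)}\Big|=e^{-|\sum_j\nu_jh(X^j)|^2/2}\le e^{-p^{-C}|\mathbf X\nu|^2}.$$

Both quantities in (B.4) are therefore at most $CE[\mathcal J^+(\mathcal E)\mathcal J(\mathcal E')]$, for the following subspaces.

- For the real function $H_w$, condition on $\gamma_0$ and expand the power. This gives $\mathcal E=\mathbb R^{2k}$ and $\mathcal E'=\{0\}$.
- Expanding the trace produces the phase
$$\sum_{j=1}^k\lambda_j\{t_1(X^{2j-1})-t_1(X^{2j-2})\}+\sum_{j=1}^k\lambda_j'\{t_0(X^{2j-1})-t_0(X^{2j})\},$$
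with $X^0=X^{2k}$ and all $|\lambda_j|>\Lambda$. Since $\gamma_0$ and $\gamma_1$ are independent, this gives $\mathcal E=\operatorname{span}_j(\mathbf e_{2j-1}-\mathbf e_{2j-2})$ and $\mathcal E'=\operatorname{span}_j(\mathbf e_{2j-1}-\mathbf e_{2j})$, where the $\mathbf e_j$ are the unit vectors and $\mathbf e_0=\mathbf e_{2k}$.

In both cases $\dim(\mathcal E\cap\mathcal E')\le1$.

Put $\mathcal U=\mathcal E\cap\ker\mathbf X$, $\mathcal U'=\mathcal E'\cap\ker\mathbf X$ and $l=\dim\mathcal U+\dim\mathcal U'$. There are only finitely many possible sets of distinct rows of $\mathbf X$, and their number depends only on $k$. Hence $(\mathcal U,\mathcal U')$ takes boundedly many values. For the same reason, $|\mathbf X\nu|\ge c\operatorname{dist}(\nu,\mathcal U)$ on $\mathcal E$, and likewise on $\mathcal E'$. Integrating along the kernels and their orthogonal complements gives
$$\mathcal J^+(\mathcal E)\mathcal J(\mathcal E')\le p^C\delta^{-l}.$$

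Suppose first that some coordinate vanishes identically on $\mathcal U$. Then $\operatorname{dist}(\nu,\mathcal U)>\Lambda$ throughout the domain of $\mathcal J^+$. The product is at most $C\delta^{-2k}\exp(-cp^{-C}\Lambda^2)$, which is smaller than every exponential in $p$.

Otherwise $\mathcal U$ contains a vector with no zero coordinate. Fix such a value of $(\mathcal U,\mathcal U')$. By Lemma B.2, its probability is at most $2^p\mu^R$. It also requires $\mathbf X$ to annihilate the fixed space $\mathcal U+\mathcal U'$, whose dimension is at least $l-1$. After row reduction, this determines $l-1$ specified columns of $\mathbf X$ from the others. So its probability is also at most $\mu^{l-1}\le2^p\mu^l$. Its contribution to the expectation is thus at most
$$p^C\,2^p\,\mu^{\max(l,R)-(1-\eta/2)l}\le p^C\,2^p\,\mu^{\eta R/2}\le p^C2^{-6p}.$$
Summing over the boundedly many values proves (B.4). $\square$

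## C Proof of Theorem 3

*Upper bound.* We first bound the size of the net. Consecutive dyadic piecewise Taylor approximations of $M\in\mathcal M$ differ at level $l$ by an element of a ball of radius $C2^{-l(s+1)}$, in a normed space of dimension $Cd2^l$. Stop at the level $l^*$ with $2^{-l^*(s+1)}\asymp\epsilon_n$, and cover level $l$ to precision $c\epsilon_n2^{l-l^*}$. The volume bound gives
$$\log|\mathcal M_n|\le Cd\sum_{l\le l^*}2^l(l^*-l+1)\le Cd\,\epsilon_n^{-1/(s+1)}=Cn\epsilon_n^2.$$

For bounded responses, least squares over a finite, uniformly bounded class $\mathcal F$ has mean squared error at most twice the best approximation error plus $C(1+\log|\mathcal F|)/n$ (Györfi et al., 2002, Theorem 7.1). Apply this conditionally on Step 1, multiplying the response and the candidates by $1\{\hat\pi\in\mathcal I_1^2\}$.

Write $g_M=\phi^\top\{M(\pi_1)-M(\pi_0)\}$. Replacing $\pi$ by $\hat\pi$ changes $g_M$ by at most $2\sum_z|\hat\pi_z-\pi_z|$. Let $\mathcal I_2\subset(0,1)$ be a compact interval with $\mathcal I_1$ in its interior. By Chebyshev's inequality, each of the events $\{\pi\in\mathcal I^2,\hat\pi\notin\mathcal I_1^2\}$ and $\{\hat\pi\in\mathcal I_1^2,\pi\notin\mathcal I_2^2\}$ has probability at most $Cr_n^2$. All functions involved are bounded, so
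$$E\|g_{\hat M}-g\|_+^2\le C\Big(\min_{M\in\mathcal M_n}E\big[1\{\pi\in\mathcal I_2^2\}(g_M-g)^2\big]+r_n^2+\epsilon_n^2\Big).$$

Take the element of the net nearest to the truth. Apply (A.1) on $F^{-1}(\mathcal I_2)^2$ to the difference, together with $Q^*(B)\le C\|B\|^2$. This bounds the minimum by $C(\epsilon_n^2+\varrho^2)$. Theorem 1, applied to $\hat\Delta-\Delta$, and Jensen's inequality complete the argument.

*Lower bound.* Let $f_1,\dots,f_{d'}$ be the coordinates of $\phi$ if $\mathcal N=\{0\}$, and those of $\xi_\perp$ otherwise. They are orthonormal and $d'\asymp d$. Their products with functions of $v$ are orthogonal to $\mathcal N$, so the loss dominates the error in these directions.

Split $\mathcal K$ into $J=\lceil(n/d)^{1/(2s+3)}\rceil$ equal intervals, with a rescaled smooth bump $\chi_l$ of height one on interval $l$. For signs $\upsilon_{jl}$, put
$$M_\upsilon(x,v)=a\sum_{j,l}\upsilon_{jl}f_j(x)\chi_l(v),\qquad\Delta_\upsilon=\partial_vM_\upsilon,\qquad a=c_0J^{-s-1}/\sqrt d.$$
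For small $c_0$, the Hölder constraint holds. Also $|\Delta_\upsilon|\le Cc_0\sqrt d\,J^{-s}\le1/2$, by the condition on $n$.

Take outcomes in $\{-1,1\}$ with $E[Y(0)\mid X,V]=0$ and $E[Y(1)\mid X,V]=\Delta_\upsilon$. Write $\pi=\pi_Z(X)$. The only probabilities that depend on $\upsilon$ are
$$\Pr(Y=\pm1,D=1\mid X,Z)=\{\pi\pm M_\upsilon(X,\pi)\}/2\ge\pi/4.$$
Flipping $\upsilon_{jl}$ therefore gives a Kullback–Leibler divergence of at most $Cna^2E[f_j^2\chi_l(\pi)^2]$ between the samples. For any instrument and first stage, the average of this bound over $(j,l)$ is at most $Cna^2/J\le Cc_0^2$.

For small $c_0$, at least half of the pairs $(j,l)$ thus have divergence at most one. The corresponding perturbations of the MTE are orthogonal, with squared norms of order $a^2J$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), applied to these pairs, bounds the worst-case mean squared error below by
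$$c\,(dJ)\,a^2J\asymp J^{-2s}\asymp(d/n)^{2s/(2s+3)}.\qquad\square$$
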